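# ZERO-SET RIGIDITY: IDENTIFICATION AND COMPRESSION OF GENERIC SINE AND TANH FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An implicit neural field stores a shape as the zero set of a network. Certified compression protects this shape by bounding the field error on the whole domain, although the surface occupies almost none of it. We show that, generically, the surface already contains the entire network. Our results concern fully connected sine or tanh networks of any depth, with input dimension at least two, hidden widths at least two, and last hidden width at least three. Consider almost any such network, with $N$ neurons and $P$ parameters. An arbitrarily small regular patch of its zero set determines its architecture and weights, up to neuron symmetries and output scale, among all nonzero feedforward networks with the same activation and at most $N$ neurons. Within the reference architecture, $P$ random surface points suffice and $P-2$ do not. For bounded hidden parameters, the distances from these points to a decoded surface bound the uniform value and gradient errors linearly after rescaling, with a constant that we do not make explicit. As the Hausdorff tolerance $\varepsilon$ tends to zero, every decoder needs $(P-1-o(1))\log_2(1/\varepsilon)$ bits for almost every network with a regular surface interior to the domain, and rounding attains this rate. The proofs use Ax's theorem on the transcendence of exponentials to show that the rational span of the hidden preactivations is an invariant of the surface.

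## 1 INTRODUCTION

Implicit neural representations (INRs) describe a shape by a scalar network whose zeros form its surface. Sinusoidal networks (SIRENs) are a common choice (Sitzmann et al., 2020). CertINR (Anonymous, 2027) compresses such a network subject to a proved bound on the field error at every point of a box. Under gradient conditions, it then deduces that the surface keeps its topology and moves little. This requirement looks much stronger than the geometric goal. A user of the shape does not need the field values away from the surface, and infinitely many smooth functions have the same zeros. A wide, deep network on two or three coordinates would seem to offer many ways of drawing one surface, some with fewer neurons or cheaper weights.

We prove that, for generic sine and tanh networks, this freedom disappears at high accuracy. All results assume input dimension at least two, hidden widths at least two, and last hidden width at least three. Depth is arbitrary, and widths may exceed the input dimension by any amount. For a binary classifier, the same results apply to the decision boundary. We make three contributions:

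**Identification from a surface patch.** For almost every reference with $N$ neurons, a nonzero network with the same activation that vanishes on a regular patch of the reference surface has at least $N$ neurons. If it has exactly $N$, it is the reference up to the evident symmetries. The competitor may have any depth, skip connections, and degenerate weights. The lower bound extends to all elementary formulas with analytic intermediate values, when exponentials and logarithms are counted in place of neurons (Section 4).

**Uniform error from finitely many surface points.** Within the reference architecture, $P$ random points of the patch identify almost every reference. For bounded hidden parameters, geometric error at these points controls the rescaled field and its gradient on the whole domain, with a non-explicit constant. This is a converse to CertINR's passage from field error to geometric error (Section 5).

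**Optimal asymptotic storage of the shape.** For almost every reference with a regular surface interior to the domain, the optimal storage at Hausdorff tolerance $\varepsilon$ is $(P-1)\log_2(1/\varepsilon)$ bits to first order as $\varepsilon\to0$. The lower bound applies to every decoder, including decoders that output meshes or other architectures. Discarding the field values therefore saves one parameter (Section 5).

## 2 RELATED WORK

Classical identifiability theorems recover a network from its input–output map. Sussmann (1992) treats shallow tanh networks. The closest earlier result is the theorem of Fefferman (1994) for generic deep tanh networks, which Vlačić & Bölcskei (2021) extend to general graphs. The deep results locate complex singularities of the realized function. A surface patch does not supply that function, and a sine network has no singularities. For ReLU networks, Rolnick & Kording (2020) recover weights from the boundaries of linear regions, and Carlini et al. (2025) recover them from the bends of the decision boundary. An analytic patch has no such bends. We know of no earlier theorem identifying a deep sine or tanh network of arbitrary widths from one level set.

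Sontag (2002) shows that $2P+1$ generic measurements distinguish the distinguishable members of an analytic family with $P$ parameters; see also Amir et al. (2023). Grohs & Trödler (2026) prove full-rank and stable-sampling results for tanh networks, using $2P+1$ generic function values. We borrow the dimension-reduction argument from this line of work. Our samples all lie on one level set, so we must first prove that the level set distinguishes networks. In compression, CertINR certifies individual streams, Koike-Akino (2026) exploits exact parameter symmetries, and Wang et al. (2026) obtain width-independent compression at a prescribed accuracy. Our lower bound concerns a different regime, in which the network is fixed and the tolerance tends to zero.

Our main tool is the functional Schanuel theorem of Ax (1971). Risch (1979), Henson & Rubel (1984), and van den Dries (1984) describe identities among elementary or exponential functions that hold on open sets. We need identities that hold only on a hypersurface. In one variable, common zeros lead to Shapiro's conjecture, which D'Aquino et al. (2014) derive from Schanuel's conjecture. A surface has positive dimension, so Ax's theorem applies and our results are unconditional. The predimension and its submodularity come from Hrushovski (1993), Zilber (2005), and Kirby (2010). We compute the resulting invariant for a neural surface and recover the network from it.

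## 3 PROBLEM SETUP

Let $\sigma$ be $\sin$ or $\tanh$. The reference field $f=f_\theta:\mathbb R^d\to\mathbb R$ has $L\ge1$ hidden layers:

$$h^{(0)}=x,\qquad z^{(\ell)}=A^{(\ell)}h^{(\ell-1)}+a^{(\ell)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad f=c_0+c^\top h^{(L)}.\tag{1}$$

Sine frequencies are absorbed into the weights. The vector $\theta\in\mathbb R^P$ lists all weights and biases. We call $(c_0,c)$ the *head* and the other entries the *hidden parameters*. Throughout, the dimension and widths satisfy

$$d\ge2,\qquad n_1,\dots,n_L\ge2,\qquad n_L\ge3.\tag{2}$$

We number the hidden neurons $1,\dots,N$ layer by layer. Neuron $j$ has preactivation $z_j(x)$, and $J$ indexes the last hidden layer. Thus $f=c_0+\sum_{j\in J}c_j\sigma(z_j)$.

A zero of $f$ is *regular* if $\nabla f$ is nonzero there. A *patch* $S$ is a nonempty, connected, relatively open subset of the regular zeros. It may be arbitrarily small.

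A *competitor* is any feedforward network with activation $\sigma$ and real weights. Each preactivation is an affine function of $x$ and the outputs of earlier neurons. The output $\widehat f$ is an affine function of $x$ and all neuron outputs. Two networks are *equivalent* if, with absent connections read as zero weights, they differ by a sequence of the following moves:

- Relabel the neurons.
- Negate the incoming weights, bias, and outgoing weights of one neuron.
- For sine only, add $\pm\pi$ to one neuron's bias and negate its outgoing weights.
- Multiply the output by a nonzero constant.

Each move preserves the zero set. We call the reference *admissible* if it satisfies two conditions:

**(A1)** Every neuron has a nonzero outgoing weight. For tanh, also $c_0+\sum_{j\in J}\pm c_j\ne0$ for every choice of signs.

**(A2)** No nontrivial integer combination of $z_1,\dots,z_N$ is constant on a patch.

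**Proposition 1** (Genericity). *For every architecture satisfying (2), Lebesgue-almost every $\theta$ is admissible.*

*Proof.* See Appendix B. □

Admissibility is never required of the competitor. Appendix A states the cited results used in the proofs.

## 4 RIGIDITY

Both activations have the form $\sigma(t)=Q(e^{\kappa t})$ with $Q$ rational. For sine, $\kappa=\mathrm i$ and $Q(u)=(u-u^{-1})/(2\mathrm i)$. For tanh, $\kappa=2$ and $Q(u)=(u-1)/(u+1)$. We first determine all algebraic relations among the exponentials $e^{\kappa z_j}$ on a patch. We then show that any description of the patch must use these exponentials.

### 4.1 RELATIONS ON A PATCH

Replace the preactivations by independent variables $\zeta\in\mathbb R^N$, and define

$$F(\zeta)=c_0+\sum_{j\in J}c_j\sigma(\zeta_j),\qquad X=\{(x,\zeta)\in\mathbb R^d\times\mathbb R^N:F(\zeta)=0\}.\tag{3}$$

Let $\Lambda$ be the $\mathbb C$-algebra generated by the coordinates of $x$ and the functions $e^{\kappa q\cdot\zeta}$, $q\in\mathbb Q^N$. The *numerator* $\Phi\in\Lambda$ is $F$ for sine and $F\prod_{j\in J}(1+e^{2\zeta_j})$ for tanh.

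**Proposition 2** (The output equation is the only relation). *Let $S$ be a patch of an admissible reference. An element $G\in\Lambda$ satisfies $G(x,z(x))=0$ on $S$ if and only if $\Phi$ divides $G$.*

*Consequently, consider a polynomial in $x$ and functions $\sigma^{(i)}(q\cdot\zeta+b)$, where $i\ge0$, $q\in\mathbb Q^N$, and $b\in\mathbb R$. If it vanishes at $(x,z(x))$ for every $x\in S$, it vanishes on $X$.*

*Proof.* See Appendix C. □

The patch has dimension $d-1$, whereas $X$ has dimension $d+N-1$. In an identity of this form, we may therefore vary the inputs and the neurons separately, subject only to $F=0$.

### 4.2 ELEMENTARY DESCRIPTIONS

An *elementary program* at $p\in\mathbb R^d$ is a list $g_1,\dots,g_s$ of complex-valued analytic germs at $p$ that starts with $x_1,\dots,x_d$. Each later germ $g_k$ arises in one of three ways:

- It is algebraic over the field $\mathbb C(g_1,\dots,g_{k-1})$.
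- It equals $\exp g_i$ for some $i<k$. The *exponent* of this step is $g_i$.
- It satisfies $\exp g_k=g_i$ for some $i<k$. The exponent of this step is $g_k$.

The *output* is $g_s$, and the *cost* is the number of exponential and logarithmic steps. Algebraic operations are free. A sine, tanh, Gaussian, or SiLU neuron costs one step, and a softplus neuron costs two.

**Theorem 3** (Every elementary description contains the neurons). *Let $S$ be a patch of an admissible reference, and let $p\in S$. Suppose an elementary program at $p$ has a nonzero output that vanishes on $S$ near $p$. Then, on $S$ near $p$, each $\kappa z_j$ is a constant plus a rational linear combination of the program's exponents. In particular, the program has cost at least $N$.*

*Proof.* See Appendix D. □

The proof assigns an integer, the predimension, to each finite-dimensional rational space of functions on $S$. It is the transcendence degree of the coordinates, the functions, and their exponentials, minus the dimension of the space. Ax's theorem bounds it below by $d-1$. Every program describing $S$ supplies a space that attains this minimum, and such spaces are closed under intersection. The span of the $\kappa z_j$ attains the minimum, while none of its proper subspaces does. It must therefore lie in every other minimizing space.

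### 4.3 IDENTIFICATION

Theorem 3 determines the preactivations up to a rational change of basis. The shape of the output equation removes this ambiguity in the last layer, and the layer equations then remove it in the earlier layers.

**Theorem 4** (A patch determines the network). *Let $S$ be a patch of an admissible reference with $N$ neurons. If a competitor has at most $N$ neurons, is not identically zero, and vanishes on $S$, then it is equivalent to the reference.*

*Proof.* See Appendix E. □

In particular, two admissible networks with the same activation that share a patch are equivalent, whatever their sizes: apply Theorem 4 with the larger one as reference.

## 5 SAMPLING AND COMPRESSION GUARANTEES

We now fix a compact box $\Omega$ with nonempty interior and write $Z_\theta=\{x\in\Omega:f_\theta(x)=0\}$. We say that $\theta$ has a *regular interior surface* if $Z_\theta$ is nonempty, misses $\partial\Omega$, and consists of regular zeros.

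**Surface samples.** Given points $x_1,\dots,x_P$ on a patch, we measure the geometric error of a decoded field by

$$\rho(\widehat f)=\max_{1\le i\le P}\operatorname{dist}\big(x_i,\{x\in\mathbb R^d:\widehat f(x)=0\}\big).\tag{4}$$

This measurement uses neither normals nor field values away from the surface.

**Theorem 5** (Stable identification from $P$ points). *Let $S$ be a patch of an admissible reference. Draw $x_1,\dots,x_P$ independently from a distribution with a density on $S$. Almost surely, the following statements hold for networks $\widehat f\not\equiv0$ with the reference architecture.*

*(a) If $\rho(\widehat f)=0$, the network is equivalent to the reference.*

*(b) For every $B$, there is a finite $C$ such that every such network with hidden parameters in $[-B,B]$ satisfies*

$$\min_{\lambda\in\mathbb R}\|\lambda\widehat f-f\|_{C^1(\Omega)}\le C\rho(\widehat f).\tag{5}$$

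*The constant depends on $\theta$, the points, $B$, and $\Omega$.*

*(c) Uncountably many networks that are not equivalent to the reference vanish at $x_1,\dots,x_{P-2}$.*

*Proof.* See Appendix F. □

Part (b) includes networks whose neurons nearly cancel. Their rescaled outputs can converge to functions outside the architecture, to which Theorem 4 does not apply. Theorem 3 controls these limits.

**Corollary 6** (Global geometry from local samples). *In Theorem 5(b), suppose also that $\theta$ has a regular interior surface. There are $\rho_0,C'>0$ such that, whenever $\rho(\widehat f)\le\rho_0$, the two zero sets in $\Omega$ are ambient isotopic and have Hausdorff distance at most $C'\rho(\widehat f)$.*

*Proof.* See Appendix F. □

CertINR's Proposition 3 shows that smooth perturbations can hide sign errors, and its authors note that a fixed architecture may behave differently. Corollary 6 shows that it does. For an admissible reference and bounded hidden parameters, sufficiently accurate agreement at $P$ points excludes spurious components everywhere in $\Omega$.

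**Storage.** A *shape decoder* $\mathcal D$ is any map from finite binary strings to subsets of $\mathbb R^d$. With $d_H$ denoting Hausdorff distance, its storage cost is

$$R_{\mathcal D}(\theta,\varepsilon)=\inf\{|s|:d_H(\mathcal D(s),Z_\theta)\le\varepsilon\}.\tag{6}$$

**Theorem 7** (Asymptotic storage of the shape). *Fix an architecture satisfying (2). For every shape decoder and almost every $\theta$ with a regular zero in the interior of $\Omega$,*

$$R_{\mathcal D}(\theta,\varepsilon)\ge(P-1)\log_2(1/\varepsilon)-O(\log\log(1/\varepsilon))\qquad(\varepsilon\to0).$$

*Conversely, one decoder uses at most $(P-1)\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits for every $\theta$ with a regular interior surface and $c_N\ne0$. For small $\varepsilon$, its surface is ambient isotopic to $Z_\theta$. The implied constants and thresholds may depend on $\theta$ and the decoder.*

*Proof.* See Appendix G. □

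**Finite-precision references.** Stored checkpoints form a null set, and rational first-layer weights violate (A2) when $n_1>d$ and a patch exists. Identification within a bounded architecture nevertheless holds for most checkpoints over any sufficiently large alphabet.

**Corollary 8** (Finite alphabets). *Fix $B$, $\Omega$, and an architecture satisfying (2). Call $\theta\in[-B,B]^P$ ambiguous if some inequivalent $\widehat\theta\in[-B,B]^P$ has a nonzero field that vanishes on a patch of $f_\theta$ in the interior of $\Omega$. There is a constant $C$ such that, for every nonempty finite $\mathcal A\subset[-B,B]$, the fraction of ambiguous vectors in $\mathcal A^P$ is at most $C/|\mathcal A|$.*

*Proof.* See Appendix G. □

## 6 SHARPNESS

The neuron count in Theorem 4 cannot be increased. The network $\sigma(f)$ has $N+1$ neurons and vanishes on every patch of $f$. The reference itself attains the cost $N$ in Theorem 3. Theorem 5(c) shows that the sample count is optimal to within one point.

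The first two conditions in (2) are necessary. For $d=1$, a patch is a single point. If a hidden layer has width one, a patch lies in a level set of that layer's preactivation. The later weights can then be changed, and the head bias adjusted to keep the output zero on the patch.

For tanh, the condition $n_L\ge3$ is also necessary. Suppose the surface is $c_0+c_1t_1+c_2t_2=0$, where $t_1,t_2$ are the last-layer outputs. Shifting their biases by $\operatorname{artanh}s_j$ gives new outputs $t_j'$ with $t_j=(t_j'-s_j)/(1-s_jt_j')$. After clearing denominators, the coefficient of $t_1't_2'$ in the surface equation is

$$c_0s_1s_2-c_1s_2-c_2s_1.$$

It vanishes along a curve through $(s_1,s_2)=(0,0)$. This curve gives a continuous family of inequivalent networks with the same zero set. We do not settle the sine case with $n_L=2$.

## 7 DISCUSSION AND CONCLUSION

Under (2), a generic sine or tanh network is a smallest description of each patch of its surface, and the only one of that size with the same activation. Within a bounded architecture, accurate reproduction of a patch forces accurate reproduction of the field up to scale. At high resolution, the uniform field constraint used in certified compression thus costs only one parameter more than a purely geometric constraint.

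These results do not give a reconstruction algorithm or a practical certificate. The constants in Theorem 5 and Corollaries 6 and 8 are not explicit and may be extremely large. Theorem 7 is asymptotic and does not exclude substantial savings at practical tolerances. Effective constants and identification for references with other activations remain open.

## AI-USE DISCLOSURE

The text and proofs were produced by an AI system. They have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A states the external results we use, and Appendices B–G contain the proofs.

## APPENDIX OVERVIEW

The proofs appear in the order of the statements.

| Appendix | Contents |
|---|---|
| A | Notation and cited results. |
| B | Genericity of admissible references. |
| C | Algebraic and additive relations on a patch. |
| D | Predimension and the cost of elementary descriptions. |
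| E | Recovery of the head and hidden layers. |
| F | Stable identification from surface points. |
| G | Storage and finite alphabets. |

## A NOTATION AND CITED RESULTS

Transcendence degrees, written $\operatorname{td}$, are over $\mathbb C$. Functions are *rationally independent* if no nontrivial rational combination of them is constant. For both activations, $\sigma'$ and $\sigma''$ are linearly independent, and hence so are $1,\sigma,\sigma'$. We use five external results.

**(F1) Ax (1971).** If $y_1,\dots,y_r$ are rationally independent convergent complex power series in $t_1,\dots,t_k$, then
$$\operatorname{td}\mathbb C(y,e^y)\ge r+\operatorname{rank}(\partial y_i/\partial t_j).$$

**(F2) Schinzel (1985).** Let $n\ge3$, and let $\phi_1,\dots,\phi_n$ be nonconstant complex rational functions. The numerator of $\phi_1(v_1)+\dots+\phi_n(v_n)$, written in lowest terms, is irreducible over $\mathbb C$.

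**(F3) Principalization (Hironaka, 1964; Bierstone & Milman, 1997).** Let $\phi_1,\dots,\phi_s$ be nonzero real-analytic germs at a point of a manifold. Some neighborhood of the point is the image of a proper analytic map $\pi$ from an analytic manifold of the same dimension, with the following property. Each point upstairs is the center of a coordinate cube on which one monomial divides all $\phi_i\circ\pi$, and one of the quotients has no zeros.

**(F4) Cell decomposition (van den Dries, 1986; 1998).** A subset of $\mathbb R^P$ defined by a first-order formula in polynomials and analytic functions restricted to compact boxes is a finite union of cells. Each cell is open or projects injectively to a proper coordinate subspace.

**(F5) Surface stability (Anonymous, 2027, Theorem 8).** Let $f$ and $g$ be $C^2$ near $\Omega$. Suppose the band $\{x\in\Omega:|f(x)|\le a\}$ misses $\partial\Omega$ and contains a zero of $f$. Suppose also that $|g|\le\eta<a$ on $\Omega$ and that $\|\nabla f\|\ge m>m'\ge\|\nabla g\|$ on the band. Then the zero sets of $f$ and $f+g$ in $\Omega$ are ambient isotopic, at Hausdorff distance at most $\eta/(m-m')$.

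We also use two standard facts. First, a proper quotient domain of a finitely generated $\mathbb C$-domain has smaller transcendence degree. Second, the zeros of a nonzero real-analytic function on a connected manifold lie in countably many connected analytic hypersurfaces, and so form a null set. Indeed, at each zero some partial derivative vanishes and has nonzero gradient.

## B PROOF OF PROPOSITION 1

*Proof of Proposition 1.* Condition (A1) fails only on finitely many proper linear subspaces. For (A2), it suffices to treat one $q\in\mathbb Z^N\setminus\{0\}$. Put $w=q\cdot z$ and
$$E_\theta=\{x\in\mathbb R^d:\nabla w(x)\wedge\nabla f(x)=0\}.$$
Any patch on which $w$ is constant lies in $E_\theta$.

We claim that $0\notin E_\theta$ for almost every $\theta$. By analyticity, one example suffices. Set all hidden biases to zero. Since $\sigma(0)=0$ and $\sigma'(0)=1$,

$$\nabla w(0)^\top=\sum_\ell q^{(\ell)\top}A^{(\ell)}\cdots A^{(1)},\qquad\nabla f(0)^\top=c^\top A^{(L)}\cdots A^{(1)},$$

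where $q^{(\ell)}$ is the part of $q$ in layer $\ell$. The terms of the first sum have distinct degrees in the weights, so the sum is a nonzero polynomial. By (2), the product $A^{(L)}\cdots A^{(1)}$ generically has rank at least two. Choose hidden weights for which $\nabla w(0)\ne0$ and this rank condition holds. We can then choose $c$ so that the two gradients are independent.

The set $E_\theta$ does not depend on $c_0$. When $0\notin E_\theta$, it is Lebesgue-null. By the coarea formula, $E_\theta\cap\{f=0\}$ then has zero $(d-1)$-dimensional measure for almost every $c_0$, and contains no patch.

Finally, the set of $\theta$ for which $E_\theta$ contains a patch is Borel. It is the union, over rational open balls, of the parameters for which the ball contains a regular zero but no regular zero outside $E_\theta$. Each of these sets is a difference of open sets. Fubini's theorem completes the proof. □

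## C RELATIONS ON A PATCH

In Appendices C–F, the reference is admissible and $S$ is a patch.

**Lemma 9** (Ax's bound with coordinates). *Let $y_1,\dots,y_r$ be rationally independent analytic germs on a $k$-dimensional analytic submanifold of $\mathbb R^d$. On this submanifold, $\operatorname{td}\mathbb C(x,y,e^y)\ge r+k$.*

*Proof.* After renumbering, $x_1,\dots,x_k$ are local coordinates. For all but countably many $\tau\in\mathbb C$, the list $y_1,\dots,y_r,\tau x_1,\dots,\tau x_k$ is rationally independent and has Jacobian rank $k$. By (F1), these functions and their exponentials have transcendence degree at least $r+2k$. Removing the $k$ functions $e^{\tau x_i}$ lowers it by at most $k$. □

*Proof of Proposition 2.* The algebra $\Lambda$ is the union of the Laurent polynomial rings
$$\Lambda_m=\mathbb C[x,v_1^{\pm1},\dots,v_N^{\pm1}],\qquad v_j=e^{\kappa\zeta_j/m}.$$
Each is a unique factorization domain of dimension $d+N$. Up to a unit, $\Phi$ is the reduced numerator of $c_0+\sum_{j\in J}c_jQ(v_j^m)$. It is not a unit because it has zeros. By (F2), it is prime in every $\Lambda_m$.

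Substituting $\zeta=z(x)$ maps $\Lambda_m$ into the analytic functions on $S$, which form a domain. By (1), the fraction field of the image contains every $z_j$. Condition (A2) and Lemma 9 give it transcendence degree at least $N+d-1$. The kernel is thus a prime ideal of height at most one. It contains the prime $\Phi$, so it equals $(\Phi)$.

For the second assertion, the sine case is immediate. For tanh, clear the denominators $1+e^{2(q\cdot\zeta+b)}$, which have no real zeros. □

The next lemma is a local form of Pexider's functional equation.

**Lemma 10** (Additive relations). *Let $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb C$ be analytic, and suppose $\sum_j\psi_j(\zeta_j)$ is constant on $X$. Then $\psi_j$ is constant for $j\notin J$, and one constant $\lambda$ satisfies $\psi_j'=\lambda c_j\sigma'$ for all $j\in J$. In particular, the functions $\sigma'(z_j)$ are linearly independent over $\mathbb C$ on $S$.*

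*Proof.* The coordinates outside $J$ vary freely on $X$, which gives the first claim. Each $z_j$ is nonconstant on $S$, so $X$ has a point at which all $\sigma'(\zeta_j)$ are nonzero. Near this point, the gradient of $\sum_j\psi_j(\zeta_j)$ is normal to $X$. Hence the ratios
$$\frac{\psi_j'(\zeta_j)}{c_j\sigma'(\zeta_j)},\qquad j\in J,$$
agree on $X$. Because $|J|\ge3$, any two of these coordinates vary independently. The ratios therefore equal a common constant, and analyticity extends the identities to $\mathbb R$.

If $\sum_j\alpha_j\sigma'(z_j)=0$ on $S$, Proposition 2 transfers this identity to $X$. Then $\alpha_j=0$ outside $J$, and $\alpha_j\sigma''=\lambda c_j\sigma'$ within $J$. The latter also forces $\alpha_j=0$. □

## D PROOF OF THEOREM 3

Fix $p\in S$, and let $\mathcal O$ be the ring of complex-valued analytic germs on $S$ at $p$. For a finite-dimensional $\mathbb Q$-subspace $W\subset\mathcal O/\mathbb C$, let $\mathbb K(W)$ be the field generated over $\mathbb C$ by $x|_S$ and by all $w$ and $e^w$ with $w+\mathbb C\in W$. Its *predimension* is

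$$\delta(W)=\operatorname{td}\mathbb K(W)-\dim_{\mathbb Q}W.$$

Lemma 9 gives $\delta(W)\ge d-1$. The field $\mathbb K(W+W')$ is the compositum of $\mathbb K(W)$ and $\mathbb K(W')$, and both of these contain $\mathbb K(W\cap W')$. Therefore

$$\delta(W+W')+\delta(W\cap W')\le\delta(W)+\delta(W').\tag{7}$$

Let $V$ be the span of $\kappa z_1,\dots,\kappa z_N$. By (A2) it has dimension $N$, and we identify it with $\mathbb Q^N$, with standard basis $\mathbf e_j$. Write $u_j=e^{\kappa z_j}$. The field $\mathbb K=\mathbb K(V)$ is algebraic over $\mathbb C(x,u)$, so Proposition 2 gives $\delta(V)=d-1$.

**Lemma 11** (Minimality). *If $W\subseteq V$ and $\delta(W)\le d-1$, then $W=V$.*

*Proof.* Let $\mathrm D$ denote the Kähler differential of $\mathbb K$ over $\mathbb C$. In characteristic zero, the differentials of an intermediate field span a $\mathbb K$-space whose dimension is its transcendence degree. Put $\eta_j=\mathrm Du_j/(\kappa u_j)$. Since $\sigma(z_j)=Q(u_j)$, we have $\mathrm D(\sigma(z_j))=\sigma'(z_j)\eta_j$.

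The map
$$\Pi(a,b)=\sum_ia_i\,\mathrm Dx_i+\sum_jb_j\eta_j$$
takes $\mathbb K^d\oplus\mathbb K^N$ onto the space of differentials, which has dimension $d+N-1$. Applying $\mathrm D$ to $f=0$ shows that its kernel is spanned by $(0,\nu)$, where $\nu_j=c_j\sigma'(z_j)$ for $j\in J$ and $\nu_j=0$ otherwise.

Let $E=\mathbb K^d\oplus(W\otimes_{\mathbb Q}\mathbb K)$, which has dimension $d+\dim W$. For $w=\kappa q\cdot z$, we have $\mathrm D(e^w)=\kappa e^w\sum_jq_j\eta_j$. Thus $\Pi(E)$ lies in the span of the differentials of $\mathbb K(W)$. By hypothesis, that span has dimension at most $\dim E-1$. It follows that

$$\ker\Pi\subseteq E,\qquad\mathrm Dw\in\Pi(E)\quad\text{for every }w\in W.\tag{8}$$

Suppose a vector $(\alpha_j\sigma'(z_j))_j$, with constants $\alpha_j$, lies in $W\otimes\mathbb K$. Every rational functional $\mu$ vanishing on $W$ then satisfies $\sum_j\mu_j\alpha_j\sigma'(z_j)=0$. Lemma 10 gives $\mu_j\alpha_j=0$ for all $j$. Hence $\mathbf e_j\in W$ whenever $\alpha_j\ne0$.

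Applying this observation to $\nu$ puts the whole last layer in $W$. Now let $\mathbf e_j\in W$, with $j$ in a layer after the first, and write $A_{jk}$ for the weight from neuron $k$ to neuron $j$. Then $\mathrm Dz_j=\sum_kA_{jk}\sigma'(z_k)\eta_k$. By (8), the vector $(A_{jk}\sigma'(z_k))_k$ lies in $W\otimes\mathbb K$. Thus $\mathbf e_k\in W$ whenever $A_{jk}\ne0$. By (A1), descending through the layers reaches every neuron. □

**Lemma 12** (A vanishing program attains the minimum). *For a program as in Theorem 3, the restrictions to $S$ of some of its exponents span a space $Y$ with $\delta(Y)\le d-1$.*

*Proof.* For $i\ge d$, let $\mathcal R_i=\mathbb C[g_1,\dots,g_i]$, a ring of germs on $\mathbb R^d$. Let $Y_i\subset\mathcal O/\mathbb C$ be the span of the restricted exponents of the first $i$ steps. The ring $\mathcal R_i$ contains these exponents and their exponentials. Let $k\ge d$ be the first index for which restriction to $S$ is not injective on $\mathcal R_k$. It exists because the output is nonzero and vanishes on $S$.

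We show by induction that
$$\operatorname{td}\mathcal R_i\le d+\dim Y_i\qquad(d\le i\le k).\tag{9}$$
This holds at $i=d$. An algebraic step preserves it, as does any step that increases $\dim Y_i$. In the remaining case, the new exponent $y$ satisfies a relation
$$my=\sum_lm_ly_l+b\quad\text{on }S,$$
where the $y_l$ are earlier exponents, $m\ge1$ and the $m_l$ are integers, and $b\in\mathbb C$.

For an exponential step, both sides lie in $\mathcal R_{i-1}$. Restriction is injective on that ring, so the relation holds near $p$ in $\mathbb R^d$. Thus $g_i=e^y$ is algebraic over $\mathcal R_{i-1}$.

For a logarithmic step, exponentiate the relation and clear denominators. Both sides then lie in $\mathcal R_{i-1}$, so the exponentiated relation holds near $p$. Hence $my-\sum_lm_ly_l$ is constant there, and $g_i=y$ lies in $\mathcal R_{i-1}$. This proves (9).

Restriction has a nonzero kernel on $\mathcal R_k$, so its image has transcendence degree at most $d+\dim Y_k-1$. Every element of $\mathbb K(Y_k)$ is algebraic over this image. We take $Y=Y_k$. □

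*Proof of Theorem 3.* Let $Y$ be given by Lemma 12. Equation (7) and $\delta(V+Y)\ge d-1$ give $\delta(V\cap Y)\le d-1$. Lemma 11 yields $V\subseteq Y$. The cost is at least $\dim Y\ge N$. □

## E PROOF OF THEOREM 4

We use the following elementary case of shallow identifiability.

**Lemma 13** (Matching ridge functions). *Suppose that, for all $t\in\mathbb R^r$,*
$$\sum_{k\in K}\widehat\alpha_k\,\sigma(\ell_k(t)+b_k)=\sum_{j\in I}\alpha_j\,\sigma(t_j)+\mathrm{const}.$$
*Assume that all $\widehat\alpha_k$ and $\alpha_j$ are nonzero, the $b_k$ are real, and the $\ell_k$ are linearly independent real linear forms. Then the terms of the two sums are equal in pairs. Each pair has $\ell_k=\pm t_j$, with $b_k\in\pi\mathbb Z$ for sine and $b_k=0$ for tanh.*

*Proof.* For sine, expand both sides into exponentials. The frequencies within each sum are distinct and nonzero. Linear independence of exponentials pairs the terms, giving $\widehat\alpha_k\sin(\pm t_j+b_k)=\alpha_j\sin t_j$. Setting $t_j=0$ gives $b_k\in\pi\mathbb Z$.

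For tanh, continue the identity meromorphically to $\mathbb C^r$. Each term has poles on a family of parallel hyperplanes, and the families within each sum have different directions. The families on the two sides must therefore coincide in pairs. The poles of tanh are $\mathrm i\pi(\mathbb Z+\tfrac12)$, so $\ell_k=\pm t_j$ and $b_k=0$. Varying one $t_j$ at a time shows that paired terms are equal. □

*Proof of Theorem 4.* The competitor is an elementary program with exponents $\kappa\widehat z_k$. By Theorem 3, it has exactly $N$ neurons, and these exponents form a basis of $V$. Since $S$ is connected,
$$\widehat z=Mz+\beta\quad\text{on }S,\qquad M\in GL_N(\mathbb Q),\quad\beta\in\mathbb R^N.\tag{10}$$
Put $\widehat\zeta=M\zeta+\beta$, and let $M_k$ denote row $k$ of $M$.

**The last layer.** Write $\widehat f=\widehat c_0+\widehat w\cdot x+\sum_{k\in\widehat J}\widehat c_k\sigma(\widehat z_k)$, with $\widehat c_k\ne0$ for $k\in\widehat J$. By Proposition 2, the same expression with $\widehat\zeta$ in place of $\widehat z$ vanishes on $X$. The variable $x$ is free there, so $\widehat w=0$.

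Let $\widehat\Phi\in\Lambda$ be the numerator of $\widehat F=\widehat c_0+\sum_{k\in\widehat J}\widehat c_k\sigma(\widehat\zeta_k)$. It is nonzero, because $\widehat f\not\equiv0$ and the $\widehat\zeta_k$ are independent coordinates. Proposition 2 gives $\widehat\Phi=\Phi G$ with $G\in\Lambda$.

The *support* of an element of $\Lambda$ is the set of $q$ for which $e^{\kappa q\cdot\zeta}$ occurs in it. Its convex hull is the Newton polytope, and Newton polytopes add under multiplication. For sine, the polytope of $\Phi$ is $\operatorname{conv}\{\pm\mathbf e_j:j\in J\}$. For tanh, the coefficients of $\Phi$ are the numbers $c_0+\sum_j\pm c_j$, so by (A1) its support is $\{0,1\}^J$. In both cases the polytope has dimension $|J|$. The support of $\widehat\Phi$ lies in the span of the rows $M_k$, $k\in\widehat J$. Hence $|\widehat J|\ge|J|\ge3$.

The substitution $\zeta\mapsto M\zeta+\beta$ is an automorphism of $\Lambda$. By (F2), $\widehat\Phi$ is therefore irreducible in $\Lambda$. It follows that $G$ is a unit, that is, a constant times one exponential. The supports of $\Phi$ and $\widehat\Phi$ are thus translates of each other.

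For sine, the polytope of $\widehat\Phi$ is $\operatorname{conv}\{\pm M_k:k\in\widehat J\}$. Both polytopes are centered at zero, so their vertices coincide.

For tanh, the support of $\widehat\Phi$ consists of vertices of the parallelepiped spanned by these rows. Up to nonzero factors, the coefficients are the numbers $\widehat c_0+\sum_k\pm\widehat c_k$. Among eight real numbers $t\pm a_1\pm a_2\pm a_3$ with $a_1a_2a_3\ne0$, at most three vanish. Thus $2^{|J|}\ge\frac58\,2^{|\widehat J|}$, which gives $|\widehat J|=|J|$. All vertices then occur, and the parallelepiped is a translate of the cube $[0,1]^J$.

In both cases, $\widehat J$ is paired with $J$ so that $\widehat\zeta_k=\pm\zeta_j+\beta_k$. Applying Lemma 10 to $\widehat F$ gives
$$\pm\widehat c_k\,\sigma'(\pm t+\beta_k)=\lambda c_j\,\sigma'(t),\qquad\lambda\ne0.$$
Comparing zeros gives $\beta_k\in\pi\mathbb Z$ for sine. Comparing the unique extrema gives $\beta_k=0$ for tanh. After equivalence moves, paired neurons satisfy $\widehat\zeta_k=\zeta_j$ and $\widehat c_k=c_j$. Since $F$ and $\widehat F$ both vanish on $X$, also $\widehat c_0=c_0$.

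**The earlier layers.** Say that competitor neuron $k$ is *matched* with reference neuron $j$ if $\widehat z_k=z_j$ on $S$. By (A2), this means $\widehat\zeta_k=\zeta_j$. Matching is one-to-one because $M$ is invertible. Call $k$ *early* if some neuron of $\widehat J$ does not come strictly before it in the competitor's evaluation order. All neurons of $\widehat J$ are early and matched.

Let an early neuron $k$ be matched with $j$. We expand $\widehat z_k=z_j$ in terms of incoming weights and apply Proposition 2. This gives

$$\widehat a_k+\widehat w_k\cdot x+\sum_{k'}\widehat A_{kk'}\sigma(\widehat\zeta_{k'})=a_j+w_j\cdot x+\sum_{j'\notin J}A_{jj'}\sigma(\zeta_{j'})\quad\text{on }X.\tag{11}$$

Varying $x$ gives $\widehat w_k=w_j$. Next fix $y\in S$, freeze the coordinates in $J$ at their values in $z(y)$, and vary the other coordinates of $\zeta$. The functions $\widehat\zeta_{k'}$ with $k'\notin\widehat J$ have independent linear parts in these coordinates, since $M$ is invertible and block triangular. Lemma 13 pairs their nonzero terms in (11) with the nonzero terms of the sum on the right.

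The pairing is determined by $M$, so it does not depend on $y$. The offset of a pair is $\widehat z_{k'}(y)\mp z_{j'}(y)$. It is continuous in $y$ and lies in $\pi\mathbb Z$ for sine or equals zero for tanh. It is therefore constant on $S$. After equivalence moves on $k'$, this neuron is matched with $j'$, and $\widehat A_{kk'}=A_{jj'}$.

Equation (11) now reduces to
$$\widehat a_k-a_j+\sum_{k'\in\widehat J}\widehat A_{kk'}\sigma(\widehat\zeta_{k'})=0\quad\text{on }X.$$
By Lemma 10, the remaining weights are a common multiple of the nonzero head weights. One of them is zero because $k$ is early. Hence all are zero, and $\widehat a_k=a_j$.

Thus $k$ and $j$ have the same bias and incoming weights, and every neuron feeding $k$ is early and matched. Later moves act only on neurons that are not yet matched, so they preserve these equalities. By (A1), repeating the argument reaches all $N$ reference neurons. Their matches exhaust the competitor. □

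## F STABLE IDENTIFICATION

We first show that only head scaling preserves the surface to first order. We then remove the degeneracy at parameters whose field is identically zero.

**Lemma 14** (Infinitesimal rigidity). *If $\dot\theta\cdot\nabla_\theta f_\theta$ vanishes on $S$, then $\dot\theta$ has zero hidden part, and its head part is a multiple of $(c_0,c)$.*

*Proof.* Define $T_j=\dot a_j+\dot w_j\cdot x$ in the first layer. In each later layer, define
$$T_j=\dot a_j+\sum_k\big(\dot A_{jk}\,\sigma(\zeta_k)+A_{jk}\,\sigma'(\zeta_k)\,T_k\big),\tag{12}$$
where $k$ runs over the preceding layer. Then $T_j(x,z(x))$ is the variation of $z_j$, and $T_j$ involves only $x$ and coordinates from earlier layers. By Proposition 2,
$$\dot c_0+\sum_{j\in J}\big(\dot c_j\,\sigma(\zeta_j)+c_j\,\sigma'(\zeta_j)\,T_j\big)=0\quad\text{on }X.$$
Freeze $x$ and the coordinates outside $J$ at arbitrary values. Lemma 10 gives $\dot c_j\sigma'+c_jT_j\sigma''=\lambda c_j\sigma'$. Hence $T_j\equiv0$ and $\dot c_j=\lambda c_j$ for $j\in J$. It follows that $\dot c_0=\lambda c_0$.

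Suppose $T_j\equiv0$ throughout a layer after the first. In (12), each $\zeta_k$ varies freely, and no $T_k$ in the sum depends on these coordinates. Independence of $1,\sigma,\sigma'$ gives $\dot A_{jk}=0$ and $A_{jk}T_k\equiv0$, and then $\dot a_j=0$. By (A1), $T_k\equiv0$ throughout the preceding layer. In the first layer, $T_j\equiv0$ gives $\dot a_j=0$ and $\dot w_j=0$. □

Let $\mathcal M$ be the set of parameter vectors whose head has unit Euclidean norm. It is a connected analytic manifold of dimension $P-1$.

**Lemma 15** (Division by the vanishing factor). *There are countably many open cubes $U_\alpha\subset\mathbb R^{P-1}$, compact sets $K_\alpha\subset U_\alpha$, and analytic maps $\pi_\alpha:U_\alpha\to\mathcal M$ with the following properties. Every compact subset of $\mathcal M$ is covered by finitely many sets $\pi_\alpha(K_\alpha)$. Moreover,*
$$f_{\pi_\alpha(\tau)}(x)=\tau^{\nu_\alpha}g_\alpha(\tau,x),$$
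*where $\tau^{\nu_\alpha}$ is a monomial, $g_\alpha$ is analytic on $U_\alpha\times\mathbb R^d$, and $g_\alpha(\tau,\cdot)\not\equiv0$ for every $\tau$.*

*Proof.* Fix $\vartheta_0\in\mathcal M$. For each $y\in\mathbb R^d$, the function $\vartheta\mapsto f_\vartheta(y)$ has a nonzero germ at $\vartheta_0$, since it equals one when the head is $(1,0)$. The ring of germs is Noetherian, so finitely many of these germs generate the ideal of all of them. Apply (F3) to these generators.

Consider a resulting cube centered over $\vartheta_0$, with monomial $\tau^\nu$. For every $y$, the germ of $f_{\pi(\tau)}(y)$ at the center is divisible by $\tau^\nu$. Its $\tau_i$-derivatives of order less than $\nu_i$ thus vanish on $\{\tau_i=0\}$ near the center, and by analyticity on that whole slice of the cube. The quotient $g$ is therefore jointly analytic in $(\tau,y)$. For one of the generators it has no zeros in $\tau$, so $g(\tau,\cdot)\not\equiv0$.

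The fiber over $\vartheta_0$ is compact, so finitely many open half-size cubes cover it. Since $\pi$ is proper and onto, their images cover a neighborhood of $\vartheta_0$. We take their closures as the compact sets and cover $\mathcal M$ by countably many such neighborhoods. □

*Proof of Theorem 5.* We use the charts of Lemma 15.

**Step 1: Vanishing on the patch.** Suppose $g_\alpha(\tau,\cdot)$ vanishes on $S$. We show that $\vartheta=\pi_\alpha(\tau)$ is equivalent to $\theta$. Let $z_j^*$ be the preactivations of $\vartheta$.

Differentiate $f_{\pi_\alpha(\tau)}$ with respect to each coordinate that vanishes at $\tau$, as many times as that coordinate occurs in the monomial. The result at $\tau$ is a nonzero constant times $g_\alpha(\tau,\cdot)$. By the chain rule, $g_\alpha(\tau,\cdot)$ is thus a polynomial in $x$ and the functions $\sigma^{(i)}(z_j^*)$. It is the output of an elementary program with the $N$ exponents $\kappa z_j^*$.

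By Theorem 3, these exponents are rationally independent on $S$, and hence on $\mathbb R^d$. Lemma 9 with $k=d$ shows that $x$ and the $e^{\kappa z_j^*}$ are algebraically independent. The head of $\vartheta$ is nonzero, so $f_\vartheta\not\equiv0$. This field is a multiple of $g_\alpha(\tau,\cdot)$ and vanishes on $S$. Theorem 4 gives the equivalence.

**Step 2: From points to the patch.** Almost surely, every $g_\alpha(\tau,\cdot)$ that vanishes at $x_1,\dots,x_P$ vanishes on $S$. To prove this, fix $\alpha$, and let $U'$ be the open set of $\tau$ for which $g_\alpha(\tau,\cdot)$ is not identically zero on $S$. We claim that, almost surely, the points of $U'$ satisfying the first $i$ equations lie in countably many connected analytic submanifolds of $U'$ of dimension $P-1-i$.

The claim is clear for $i=0$. Given such submanifolds, choose one point $\tau$ in each. For almost every $x_{i+1}$, all the values $g_\alpha(\tau,x_{i+1})$ at the chosen points are nonzero. The next equation is then nontrivial on each submanifold, and its solutions lie in countably many hypersurfaces of it. At $i=P$, no solutions remain. The exceptional tuples form the projection of a $\sigma$-compact set and are measurable, so Fubini's theorem applies.

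After normalizing its head, every nonzero network lies in the image of some chart. Steps 1 and 2 therefore prove (a).

**Step 3: A local inverse.** Let $\Sigma$ be the affine hyperplane of parameter vectors whose entry $c_N$ equals that of $\theta$. By Lemma 14, every nonzero direction tangent to $\Sigma$ gives a variation that is not identically zero on $S$. Each new sample therefore almost surely lowers, by one, the dimension of the space of directions whose variation vanishes at all samples, until that space is zero. Hence
$$\vartheta\in\Sigma\longmapsto\big(f_\vartheta(x_1),\dots,f_\vartheta(x_{P-1})\big)\tag{13}$$
almost surely has an invertible derivative at $\theta$.

The first $P-2$ components of (13) then vanish along a curve through $\theta$. Only countably many points of $\Sigma$ are equivalent to $\theta$, which proves (c).

**Step 4: The uniform bound.** Suppose (b) fails. Then there are nonzero fields $f_{\vartheta_k}$, with $\vartheta_k\in\mathcal M$ and hidden parameters in $[-B,B]$, whose errors $e_k$ on the left of (5) satisfy $e_k>k\rho_k$. Here $\rho_k=\rho(f_{\vartheta_k})$. Taking $\lambda=0$ shows that $e_k$ is bounded, so $\rho_k\to0$.

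Along a subsequence, $\vartheta_k=\pi_\alpha(\tau_k)$ for one $\alpha$, with $\tau_k\to\tau\in K_\alpha$. Since $f_{\vartheta_k}\not\equiv0$, it has the same zeros as $g_\alpha(\tau_k,\cdot)$. Continuity gives $g_\alpha(\tau,x_i)=0$ for every $i$. By Steps 1 and 2, the limit $\pi_\alpha(\tau)$ is equivalent to $\theta$.

This equivalence preserves layers. Indeed, each reference neuron is nonconstant, so it is reached from the input by a path of nonzero weights whose length is its layer number. We may therefore apply the same moves to every $\vartheta_k$. After rescaling heads, we have $\vartheta_k\to\theta$ within $\Sigma$, with $e_k$ and $\rho_k$ unchanged. For large $k$, the local inverse of (13) gives

$$e_k\le C_1\|\vartheta_k-\theta\|\le C_2\max_i|f_{\vartheta_k}(x_i)|\le C_3\rho_k.$$

The last inequality uses a common Lipschitz bound near the sample points. This contradicts $e_k>k\rho_k$. □

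*Proof of Corollary 6.* By compactness, some band $\{x\in\Omega:|f(x)|\le a\}$ misses $\partial\Omega$ and has $\|\nabla f\|\ge m>0$. Let $\lambda$ attain the minimum in (5). For small $\rho(\widehat f)$, we have $\lambda\ne0$, and $g=\lambda\widehat f-f$ satisfies (F5) with $m'=m/2$ and $\eta=C\rho(\widehat f)$. □

## G STORAGE AND FINITE ALPHABETS

*Proof of Theorem 7.* Head scaling preserves admissibility and $Z_\theta$. It therefore suffices to work in the hyperplane $\Sigma=\{c_N=1\}$, with its $(P-1)$-dimensional Lebesgue measure.

Let $\theta\in\Sigma$ be admissible, with a patch in the interior of $\Omega$. Choose points $x_1,\dots,x_{P-1}$ of this patch for which (13) has an invertible derivative. For $\theta'$ near $\theta$, the implicit function theorem gives zeros $x_i(\theta')$ of $f_{\theta'}$ near $x_i$. For $\theta',\theta''$ in a small ball $U\subset\Sigma$ about $\theta$,

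$$f_{\theta''}(x_i(\theta'))=\Big(\int_0^1\nabla_\theta f_{\theta'+t(\theta''-\theta')}(x_i(\theta'))\,dt\Big)\cdot(\theta''-\theta').$$

The matrix of these averaged gradients is uniformly close to the derivative of (13). Hence

$$\|\theta''-\theta'\|\le C_1\max_i|f_{\theta''}(x_i(\theta'))|\le C_2\,d_H(Z_{\theta'},Z_{\theta''}).\tag{14}$$

By (14), the parameters in $U$ served by one string at tolerance $2^{-k}$ form a set of diameter $O(2^{-k})$. This set has outer measure $O(2^{-k(P-1)})$. All strings of length at most $(P-1)k-2\log_2k$ together serve a set of outer measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $\theta'\in U$ satisfies
$$R_{\mathcal D}(\theta',2^{-k})>(P-1)k-2\log_2k$$
for all large $k$. Monotonicity in the tolerance extends the bound to all small $\varepsilon$. Countably many balls $U$ cover the admissible parameters with a regular interior zero, so Proposition 1 gives the lower bound.

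For the upper bound, normalize $c_N=1$ and round the other $P-1$ parameters to multiples of $2^{-b}$. The field changes by $O(2^{-b})$ in $C^1(\Omega)$. By (F5), for large $b$ the surfaces are ambient isotopic at Hausdorff distance $O(2^{-b})$. Self-delimiting codes store $b$ and the $P-1$ integers in $(P-1)b+O(\log b)$ bits. We take $b=\log_2(1/\varepsilon)+O(1)$. □

*Proof of Corollary 8.* Let $E$ be the set of ambiguous vectors. It is defined by a formula of the kind in (F4), for three reasons. A field is nonzero exactly when it is nonzero somewhere in $\Omega$. It vanishes on an interior patch exactly when some open ball in $\Omega$ contains a regular zero of $f_\theta$ and the field vanishes at all such zeros in the ball. Equivalence within $[-B,B]^P$ is semialgebraic, since only finitely many relabelings, sign changes, and bias shifts can occur.

By Proposition 1 and Theorem 4, $E$ is null. It is therefore a union of finitely many cells, none of which is open. Each cell projects injectively to at most $P-1$ coordinates, so it contains at most $|\mathcal A|^{P-1}$ points of $\mathcal A^P$. We take $C$ to be the number of cells. □
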